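# Zero-Shot Multilevel Diffusion: Learning Fine-Level Scores from Coarse Images Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel diffusion models are trained on coarse images and then asked to generate fine ones. Their guarantees contain a truncation term, so they say nothing about details that the training data do not resolve. We prove that such details can be learned. We consider arbitrary bounded, stationary random images with a finite range of dependence, observed after all frequencies above a cutoff have been deleted. For every downsampling factor and all sufficiently large dyadic grids, the fine-level score of a fixed patch at a positive noise level is a Lipschitz function of the coarse distribution in the Wasserstein distance. The constant does not depend on the image size. As a consequence, coarse images alone yield these scores at the parametric rate, which is the optimal rate even for full-resolution data. We also construct a training-free upsampler that turns an accurate coarse model into an accurate fine one for textured images with an arbitrary global layout. Finally, we show that average pooling has no such property, that identifiability up to the mean holds without stationarity, and that a logarithmic integral decides which decay of correlations allows recovery at infinite resolution.

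## 1. Introduction

Score-based diffusion models on function spaces [1, 2, 3] were introduced so that one model could serve many resolutions. Hagemann, Mildenberger, Ruthotto, Steidl and Yang [1] train on downsampled images and sample on finer grids. Their multilevel theorem [1, Theorem 3.8] bounds the fine-level error by the coarse training loss, an initialization error and a truncation term. Neither more data nor better training reduces the truncation term. The theorem is therefore informative when downsampling loses little. It leaves open whether a model can learn details that no training image contains.

There is a good reason to expect a negative answer. Fourier downsampling deletes the same frequencies from every image, and shifting the images does not bring them back. We show that the answer is nevertheless positive when distant pixels are independent.

**Contributions and main results.** Let $\mu,\nu$ be stationary distributions of bounded images with dependence range $R$, and let $P$ be Fourier downsampling by any fixed factor. No smoothness, sparsity, self-similarity or parametric form is assumed. Our main estimate (Theorems 3.4 and 4.2) is

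$$
\text{excess fine-level score matching loss of }\nu\text{ on patches of }\mu\ \le\ C\,W_2^2(P\mu,P\nu).
$$

It has no truncation term, although $P$ may remove almost all of the energy of an image. We derive two consequences.

- From $N$ downsampled images of original size $M^d$, the fine-level patch scores can be learned with excess loss $O(1/(NM^d))$. Full-resolution images do not give a better rate (Theorem 4.3).
- A fixed randomized upsampler converts an accurate coarse model into an accurate model of whole fine images. Here the data may have arbitrary long-range structure, provided that they are locally stationary and short-range given that structure (Theorem 4.4).

We then examine the hypotheses. Recovery fails for every strided convolution with a fixed finite kernel (Proposition 5.1). Without stationarity, patch laws are still determined up to their means (Theorem 5.2). For stationary fields on $\mathbb R^d$ whose correlations decay like $e^{-\omega(r)}$, one coarse level determines all levels exactly when $\int_1^\infty\omega(r)r^{-2}\,dr=\infty$ (Theorem 5.3).

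**Related work.** For supervised operator learning, Subedi and Tewari [4] show that zero-shot super-resolution can be impossible, and they give bounds under Hölder smoothness. Asadi [5] proves statistical benefits of multiresolution training, starting from full-resolution samples. Scores with a bounded receptive field, which are our target, are studied in [6, 7].

Generative models can be trained on incomplete data when the measurement operator varies between samples [8, 9]. For a single operator, group invariance can replace this variation, but not when the operator is equivariant [10]. This obstruction led [11] to assume scale invariance for super-resolution. Stationary covariances can be recovered from compressed measurements [12], and a single signal can be recovered from shifted, aliased samples [13]. Our unknown is a nonparametric distribution, and its high frequencies are deleted rather than aliased.

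Two ideas that we use are classical. Taking differences of log-characteristic functions to separate independent summands goes back to Darmois and Skitovich; see [14, 15, 16]. Theorem 5.3 is an application of quasi-analyticity [18]. Analytic characteristic functions are also central to the deconvolution results of [17], where the rates are logarithmic. Our contributions to the method are band-limited filters that cut a dependent image into independent pieces, and a Lipschitz estimate that needs no lower bound on any characteristic function. We know of no earlier result of this kind for fine-level scores.

Section 2 fixes the setting, and Section 3 proves the stability estimate. Section 4 applies it to learning and generation. Section 5 treats the hypotheses, and Section 6 discusses limitations. The appendix proves two technical lemmas.

## 2. Score-Based Diffusion Models on Two Levels

### 2.1. Images, downsampling and local scores

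Fix integers $d,R,w\ge1$ and a downsampling factor $m\ge2$. The fine grid is $G=(\mathbb Z/M\mathbb Z)^d$ with the periodic sup-distance $|x|$. We assume that $M$ is a power of two and

$$
M\ge 64m\big(w+64m^2(R+d)\big).\tag{2.1}
$$

**Constants $C$ depend only on $d,m,R,w$, and never on $M$ or on the distributions.** They may change from line to line.

We write

$$
\langle f,X\rangle=\sum_x f(x)X(x),\qquad |f|_1=\sum_x|f(x)|,\qquad \|X\|^2=M^{-d}\sum_xX(x)^2 .
$$

The Wasserstein distance $W_2$ refers to $\|\cdot\|$, the discrete $L^2$ norm on the unit torus.

A function has *frequencies at most $s$* if it is a combination of the modes $e^{2\pi i k\cdot x/M}$ with $|k|_\infty\le sM$. It is *visible* if this holds for some $s<1/(2m)$. Fourier downsampling is the orthogonal projection $P$ onto the visible functions, and $P\mu$ is the law of $PX$ for $X\sim\mu$. If $f$ is visible, then $\langle f,X\rangle=\langle f,PX\rangle$ can be computed from the coarse image.

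Let $\mathcal D$ be the set of laws on $[-1,1]^G$ under which the restrictions $X_I$ and $X_J$ are independent whenever $\operatorname{dist}(I,J)>R$. By induction, restrictions to any family of sets at mutual distance greater than $R$ are mutually independent. Let $\mathcal S\subset\mathcal D$ consist of the translation-invariant laws. Both sets are weakly compact.

The forward process of [1] is $X_t=a_t^{-1}(X+B_t)$ with $B_t\sim\mathcal N(0,(a_t^2-1)Q)$. After rescaling, its restriction to the patch $A=\{-w,\dots,w\}^d$ is

$$
Y=X_A+\mathcal N(0,\Sigma),
$$

where $\Sigma$ is the $A\times A$ block of $(a_t^2-1)Q$. Put $D_\mu(y)=\mathbb E_\mu[X_A\mid Y=y]$. The density $p$ of $Y$ satisfies $\Sigma\nabla\log p(y)=D_\mu(y)-y$. Hence, up to a deterministic time weight,

$$
\mathcal E_\Sigma(\mu,\nu)=\mathbb E_\mu\big|D_\mu(Y)-D_\nu(Y)\big|_2^2\tag{2.2}
$$

is the excess denoising score matching loss of the patch score of $\nu$ on data from $\mu$. The central entry of $D_\mu$ is the best possible denoiser with receptive field $A$.

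### 2.2. Motivation for short-range dependence

Stationarity alone is not enough. The zero image and the image $\pm(-1)^{x_1}$ with a fair random sign have the same coarse law.

Finite range excludes this example and still leaves a large class. The set $\mathcal S$ contains every $[-1,1]$-valued field obtained from i.i.d. noise by a measurable, translation-equivariant map of receptive radius at most $R/2$. For i.i.d. signs, $P$ discards about the fraction $1-m^{-d}$ of the energy.

For $\mu\in\mathcal S$, the power spectrum is a trigonometric polynomial of degree $R$, so it can be extrapolated from low frequencies. This argument deteriorates for higher cumulants, since the support of the $k$-th cumulant has radius up to $(k-1)R$. We therefore extrapolate only up to a fixed order, and recover all higher orders by a different mechanism.

## 3. Recovering the Fine Level from the Coarse Level

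### 3.1. Visible filters and two identities

A visible function can vanish on a periodic set of small density. We use such zeros to divide the image into independent blocks.

**Lemma 3.1 (Visible filters).** *There are an even integer $2\le q\le16m$, sets $B_0,B_1,\ldots\subset G$ at mutual distance greater than $R$ with $A\subset B_0$, and real visible functions*

$$
f_{j,a}\ \ (1\le j\le q,\ a\in A),\qquad v_b\ \ (|b|\le qR),\qquad v_*
$$

*with the following properties.*

1. *Each $f_{j,a}$ equals $\mathbf 1_{\{a\}}$ on $B_0$ and vanishes outside $\bigcup_iB_i$.*
2. *For each $i\ne0$ there is $j(i)$ such that $f_{j(i),a}$ vanishes on $B_i$ for all $a$.*
3. *Each $v_b$ equals $\mathbf 1_{\{b\}}$ on $\{|x|\le qR\}$ and has frequencies at most $1/(4mq)$.*
4. *We have $\langle v_*,p\rangle=p(0)$ whenever $p$ has frequencies at most $1/(4m)$.*
5. *All these functions are bounded in absolute value by $C(1+|x|)^{-2d-2}$.*

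The construction is explicit and is given in Appendix A.1. Let $\mathcal F$ be this family of filters and $K=\max_{f\in\mathcal F}|f|_1$. Then $\#\mathcal F\le C$ and $1\le K\le C$.

For $f\in\mathbb C^G$, let $\Phi_\mu(f)=\mathbb E_\mu e^{\langle f,X\rangle}$. Vectors in $\mathbb C^A$ are extended by zero. Given $g\in\mathbb C^A$ and $S\subset\{1,\dots,q\}$, define

$$
f_S=\sum_{j\in S}\sum_{a\in A}g(a)f_{j,a},\qquad \varphi(z)=\Phi_\mu(zg),\qquad \psi_S(z)=\Phi_\mu(zf_S).\tag{3.1}
$$

The function $\varphi$ describes a fine-level quantity. Each $\psi_S$ depends only on $P\mu$.

**Lemma 3.2 (Cancellation).** *For $\mu\in\mathcal D$, as an identity of meromorphic functions,*

$$
\prod_{j=0}^q\varphi(jz)^{(-1)^j\binom qj}=\prod_{S}\psi_S(z)^{(-1)^{|S|}}.\tag{3.2}
$$

*Proof.* By property 1 and the independence of the blocks,

$$
\psi_S(z)=\varphi(|S|z)\prod_{i\neq0}\Phi_\mu(zf_S\mathbf 1_{B_i}).
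$$

Every factor is entire and equals one at the origin. Fix $i\ne0$. Adding $j(i)$ to $S$, or removing it, changes the parity of $|S|$ and leaves $f_S\mathbf 1_{B_i}$ unchanged. The factors belonging to $B_i$ therefore cancel in pairs on the right of (3.2). ∎

This identity will determine all cumulants of order at least $q$. Stationarity supplies the remaining ones. We write $\kappa$ for joint cumulants.

**Lemma 3.3 (Low orders).** *Let $\mu\in\mathcal S$, $1\le k<q$, and*

$$
c(b_2,\dots,b_k)=\kappa\big(X(0),X(b_2),\dots,X(b_k)\big).
$$

*Then $c(b)=0$ if some $|b_i|>qR$. Otherwise,*

$$
c(b)=\kappa\big(\langle v_*,X\rangle,\langle v_{b_2},X\rangle,\dots,\langle v_{b_k},X\rangle\big).
$$

*Proof.* If some $|b_i|>(k-1)R$, the points split into two groups at distance greater than $R$. The groups are independent, so the cumulant vanishes.

For the remaining $b$, multilinearity and stationarity give

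$$
p(x):=\kappa\big(X(x),\langle v_{b_2},X\rangle,\dots,\langle v_{b_k},X\rangle\big)=\sum_y c(y)\prod_{i=2}^kv_{b_i}(x+y_i).
$$

By property 3, $p(0)=c(b)$, and $p$ has frequencies at most $1/(4m)$. Property 4 gives $c(b)=\langle v_*,p\rangle$, which is the stated cumulant. ∎

### 3.2. Lipschitz stability

We compare coarse laws through the moments of the filter responses. For $Z\in\mathbb R^G$, let $V(Z,x)\in\mathbb R^{\mathcal F}$ have the entries $\langle f(\cdot-x),Z\rangle$, clipped to $[-K,K]$. This vector depends only on $PZ$, and the clipping is inactive for $Z\in[-1,1]^G$.

For a set $U\subset G$ and multi-indices $\alpha\in\mathbb N_0^{\mathcal F}$, put

$$
\Xi^U(Z)=\Big(\frac1{\#U}\sum_{x\in U}V(Z,x)^\alpha\Big)_\alpha,\qquad |\Xi|_*=\sup_\alpha(2K)^{-|\alpha|}|\Xi_\alpha| .
$$

For $\mu,\nu\in\mathcal S$, define

$$
\Xi(\mu)=\mathbb E_\mu\Xi^U(X),\qquad \delta(\mu,\nu)=|\Xi(\mu)-\Xi(\nu)|_* .
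$$

By stationarity, these do not depend on $U$. The bound $|V^\alpha-\tilde V^\alpha|\le|\alpha|K^{|\alpha|-1}|V-\tilde V|_\infty$ gives

$$
|\Xi^U(Z)-\Xi^U(\tilde Z)|_*\le\frac1{\#U}\sum_{x\in U}\sum_{f\in\mathcal F}\big|\langle f(\cdot-x),Z-\tilde Z\rangle\big|.\tag{3.3}
$$

For $U=G$, Young's inequality bounds the right side by $C\|PZ-P\tilde Z\|$. Consequently,

$$
\delta(\mu,\nu)\le C\,W_2(P\mu,P\nu).\tag{3.4}
$$

**Theorem 3.4 (Stability).** *For all $\mu,\nu\in\mathcal S$ and $g\in\mathbb C^A$,*

$$
|\Phi_\mu(g)-\Phi_\nu(g)|\le e^{C(1+|g|_1)}\,\delta(\mu,\nu).
$$

The bound is linear in $\delta$ and grows only exponentially in $g$. Gaussian noise of any positive variance will absorb this growth. The difficulty is that (3.2) requires division by functions whose zeros are unknown.

*Proof.* Write $\delta=\delta(\mu,\nu)$, and fix $g$ with $|g|_1=1$. We use (3.1) for $\mu$ and add tildes for $\nu$. It suffices to show

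$$
|\varphi(z)-\tilde\varphi(z)|\le e^{CT}\delta\qquad\text{for }|z|\le T,\ T\ge1.
$$

All the functions equal one at the origin. With or without tildes,

$$
|\varphi(z)|\le e^{|z|},\qquad|\psi_S(z)|\le e^{qK|z|}.\tag{3.5}
$$

Moreover, $\langle f_S,X\rangle=\zeta\cdot V(X,0)$ for a vector $\zeta$ with $|\zeta|_1\le q$. Expanding the exponential in moments gives

$$
|\psi_S(z)-\tilde\psi_S(z)|\le\delta e^{2qK|z|}.\tag{3.6}
$$

1\. *A small disc.* Let $r=1/(3qK)$. For $|z|\le r$ and $j\le q$, the values $\varphi(jz)$, $\psi_S(z)$ and their counterparts lie within $e^{1/3}-1<1/2$ of one. We may take principal logarithms. Write

$$
\Delta(z)=\log\varphi(z)-\log\tilde\varphi(z)=\sum_{k\ge1}a_kz^k .
$$

The logarithm is 2-Lipschitz on this range. Hence (3.2) and (3.6) give

$$
\Big|\sum_{j=0}^q(-1)^j\binom qj\Delta(jz)\Big|\le2^{q+2}\delta,\qquad|z|\le r .
$$

The coefficient of $z^k$ in this sum is $a_k\sum_j(-1)^j\binom qjj^k$. Since $q$ is even, the last sum counts the surjections from a $k$-set onto a $q$-set. It is at least one for $k\ge q$. Cauchy's estimate therefore gives $|a_k|\le2^{q+2}\delta r^{-k}$ for $k\geq q$.

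For $k<q$, the number $k!\,a_k$ is the difference of the $k$-th cumulants of $\langle g,X\rangle$. By Lemma 3.3, these cumulants are polynomials, with coefficients bounded by $C$, in the moments of $V(X,0)$ of order less than $q$. Thus $|a_k|\le C\delta$. Summing the series yields

$$
|\Delta(z)|\le C\delta,\qquad|z|\le r/2.\tag{3.7}
$$

2\. *A recursion along rays.* For nonzero $a,b\in\mathbb C$, let $\varrho(a,b)=\min\{|t|:e^t=a/b\}$. This distance is subadditive under products and invariant under taking reciprocals. It satisfies

$$
\frac{|a-b|}{\max(|a|,|b|)}\le\varrho(a,b)\le\frac{2|a-b|}{\min(|a|,|b|)}.\tag{3.8}
$$

The first inequality follows from $a-b=\int_0^1tbe^{st}\,ds$. The second follows from

$$
|a-b|^2=(|a|-|b|)^2+4|a||b|\sin^2(\theta/2),
$$

where $\theta\in[0,\pi]$ is the angle between $a$ and $b$.

The functions in (3.1) and their counterparts have finitely many zeros in $\{|z|\le2T\}$. For all but finitely many $z$ with $|z|=2T$, none of them vanishes on the segment $[0,z]$. Fix such a $z$, and put $E(\zeta)=\varrho(\varphi(\zeta),\tilde\varphi(\zeta))$ on that segment.

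The factor $\varphi(qz)$ has exponent one in (3.2). We solve for it, replace $z$ by $\zeta/q$, and apply (3.6) and (3.8). This gives

$$
E(\zeta)\le\sum_{j=1}^{q-1}\binom qjE(j\zeta/q)+\sum_S\frac{2\delta e^{4KT}}{\min\big(|\psi_S(\zeta/q)|,|\tilde\psi_S(\zeta/q)|\big)}.\tag{3.9}
$$

3\. *Iteration.* Let $\Gamma$ be the set of finite products of $1/q,\dots,(q-1)/q$, including the empty product. Then

$$
\sum_{t\in\Gamma}t\le\prod_{j=1}^{q-1}(1-j/q)^{-1}\le C.\tag{3.10}
$$

With $\log^-s=\max(0,-\log s)$, define

$$
\mathcal L(z)=\sum_{t\in\Gamma}\sum_S\Big(\log^-|\psi_S(tz/q)|+\log^-|\tilde\psi_S(tz/q)|\Big).
$$

Let $E_n=\sup\{E(tz):t\in\Gamma,\ t\le(1-1/q)^n\}$. By (3.9),

$$
E_n\le2^qE_{n+1}+2^{q+1}\delta\, e^{4KT+\mathcal L(z)}.
$$

For $n=\lceil q\log(4T/r)\rceil$, estimate (3.7) gives $E_n\le C\delta$, and $2^{qn}\le e^{CT}$. Hence $E(z)\le\delta e^{CT+\mathcal L(z)}$. By (3.5) and (3.8),

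$$
|\varphi(z)-\tilde\varphi(z)|\le\delta\,e^{CT+\mathcal L(z)}\qquad\text{for almost every }z\text{ with }|z|=2T.\tag{3.11}
$$

4\. *Removing the zeros.* Since $\psi_S(0)=1$, Jensen's formula shows that $\log|\psi_S|$ has nonnegative mean on every circle about the origin. By (3.5), the mean of $\log^-|\psi_S|$ on the circle of radius $s$ is then at most $qKs$. The same holds for $\tilde\psi_S$. By (3.10), the mean of $\mathcal L$ on $\{|z|=2T\}$ is at most $CT$.

If $\delta=0$, the claim follows from (3.7) by analyticity. Otherwise, we apply the Poisson inequality to the subharmonic function $\log|\varphi-\tilde\varphi|$. At points with $|z|\le T$, the Poisson kernel of the disc of radius $2T$ has mean one and is at most three. Since $\mathcal L\ge0$, inequality (3.11) gives

$$
\log|\varphi(z)-\tilde\varphi(z)|\le\log\delta+CT+3\operatorname{mean}\mathcal L\le\log\delta+CT.\qquad∎
$$

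## 4. Multilevel Learning without Fine Data

### 4.1. Fine-level scores

Fix $\sigma>0$. We write $C_\sigma$ for constants of the form $\exp(C(1+\sigma^{-2}))$.

**Lemma 4.1 (From transforms to scores).** *Let $\mu,\nu$ be laws on $[-1,1]^G$ with $|\Phi_\mu(g)-\Phi_\nu(g)|\le\delta e^{C(1+|g|_1)}$ for all $g\in\mathbb C^A$. Then $\mathcal E_\Sigma(\mu,\nu)\le C_\sigma\delta^2$ for every $\Sigma\succeq\sigma^2I$.*

*Proof.* By Cauchy's estimate, the gradient of $\Phi_\mu-\Phi_\nu$ on $\mathbb C^A$ obeys a bound of the same form.

Use the coordinate $y=\Sigma^{-1/2}Y$, and let $\rho_\mu$ be its density with respect to the standard Gaussian measure $\gamma$. For $\xi\sim\gamma$, the identity $e^{-|u|_2^2/2}=\mathbb Ee^{i\xi\cdot u}$ gives

$$
\rho_\mu(y)=\mathbb E_\xi\Phi_\mu\big(\Sigma^{-1/2}(y+i\xi)\big),\qquad(\rho_\mu D_\mu)(y)=\mathbb E_\xi\nabla\Phi_\mu\big(\Sigma^{-1/2}(y+i\xi)\big).
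$$

It follows that

$$
|\rho_\mu-\rho_\nu|+|\rho_\mu D_\mu-\rho_\nu D_\nu|_2\le C_\sigma\delta\, e^{C|y|_2/\sigma}.
$$

Since $|D_\nu|_2\le C$, the same bound holds for $\rho_\mu|D_\mu-D_\nu|_2$. Boundedness of $X_A$ also gives $\rho_\mu\ge C_\sigma^{-1}e^{-C|y|_2/\sigma}$. Therefore

$$
\mathcal E_\Sigma(\mu,\nu)=\int\rho_\mu|D_\mu-D_\nu|_2^2\,d\gamma\le C_\sigma\delta^2\int e^{C|y|_2/\sigma}\,d\gamma\le C_\sigma\delta^2.\qquad∎
$$

Let $\pi$ be the output law of a coarse generative model of any architecture. We call a minimizer $\nu$ of $W_2(P\nu,\pi)$ over $\mathcal S$ a *lift* of $\pi$. A lift exists by compactness, and it uses no fine data.

**Theorem 4.2 (Coarse accuracy implies fine accuracy).** *For $\mu,\nu\in\mathcal S$ and $\Sigma\succeq\sigma^2I$,*

$$
\mathcal E_\Sigma(\mu,\nu)\le C_\sigma W_2^2(P\mu,P\nu).
$$

*More generally, let $\mu$ be any stationary law on $[-1,1]^G$. Put $\eta=\min_{\lambda\in\mathcal S}W_2(\mu,\lambda)$ and $\varepsilon=W_2(\pi,P\mu)$. Then every lift $\nu$ of $\pi$ satisfies*

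$$
\mathcal E_\Sigma(\mu,\nu)\le C_\sigma(\varepsilon+\eta)^2 .
$$

*Proof.* The first claim combines (3.4), Theorem 3.4 and Lemma 4.1.

For the second, let $\lambda$ attain $\eta$. Then $W_2(P\lambda,\pi)\le\varepsilon+\eta$, so $W_2(P\lambda,P\nu)\le2(\varepsilon+\eta)$. By (3.4) and Theorem 3.4, this controls $\Phi_\lambda-\Phi_\nu$. Next, couple $\mu$ and $\lambda$ optimally and average over all translates of $g$. This gives $|\Phi_\mu(g)-\Phi_\lambda(g)|\le|g|_1e^{|g|_1}\eta$. Add the two bounds and apply Lemma 4.1. ∎

Thus any coarse Wasserstein guarantee, such as one obtained from [1, Theorem 3.6], becomes a guarantee for the fine-level patch scores.

We can also start from the coarse training images. Appendix A.2 proves that for independent $X^1,\dots,X^N\sim\mu\in\mathcal S$ and any $U\subset G$,

$$
\mathbb E\Big|\frac1N\sum_{n=1}^N\Xi^U(X^n)-\Xi(\mu)\Big|_*^2\le\frac C{N\,\#U}.\tag{4.1}
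$$

The map $\nu\mapsto\Xi(\nu)$ is continuous on the compact set $\mathcal S$. The minimizers used below therefore exist and can be selected measurably.

**Theorem 4.3 (Optimal rate from coarse images).** *Let $\hat\nu\in\mathcal S$ minimize $\big|\Xi(\nu)-\frac1N\sum_n\Xi^G(PX^n)\big|_*$. For every $N\ge1$ and $\mu\in\mathcal S$,*

$$
\mathbb E\sup_{\Sigma\succeq\sigma^2I}\mathcal E_\Sigma(\mu,\hat\nu)\le\frac{C_\sigma}{NM^d}.
$$

*Conversely, for $\Sigma=\sigma^2I$, every estimator of $D_\mu$ has worst-case loss at least $c/(NM^d)$ with $c=c(d,w,\sigma)>0$, even if it observes $X^1,\dots,X^N$ at full resolution.*

*Proof.* 1. By minimality, $\delta(\mu,\hat\nu)$ is at most twice the deviation in (4.1) with $U=G$. Apply Theorem 3.4 and Lemma 4.1.

2\. Consider i.i.d. signs with mean $0$ and with mean $\theta=(4NM^d)^{-1/2}$. The Kullback–Leibler divergence of the second sample from the first is at most $NM^d\theta^2=1/4$. The denoisers have the entries $\tanh(y_a/\sigma^2)$ and $\tanh(y_a/\sigma^2+\operatorname{artanh}\theta)$. Their squared $L^2$ distance is at least $c\theta^2$. The two laws of $Y$ have a density ratio between $2^{-\#A}$ and $2^{\#A}$, so the two losses are comparable. Le Cam's two-point bound [19, Chapter 2] gives the claim. ∎

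### 4.2. Generating whole images

Real images have long-range structure. We now leave that structure to the coarse model and require short-range dependence only conditionally on it.

Let $b=2w$ and $L$ be powers of two with $R<b\le L\le M$. Divide $G$ into tiles of side $L$. We call $\mu$ a *mosaic with defect $\beta$* if there is a random variable $\Theta$ such that:

- the conditional law $\mu_\Theta$ of $X$ given $\Theta$ belongs to $\mathcal D$;
- the expected fraction of *bad* tiles is at most $\beta$, where a tile is bad if the restriction of $\mu_\Theta$ to it is not the restriction of a member of $\mathcal S$.

The variable $\Theta$ is arbitrary. It may describe the objects in a scene, their boundaries and their textures. Tiles that cross a boundary then account for $\beta$.

We define an upsampler $\mathcal K$ as follows. Given a coarse image $Z$, choose for each tile $U$ a law $\nu_U\in\mathcal S$ that minimizes $|\Xi(\nu)-\Xi^U(Z)|_*$. Then fill the tiles independently from the restrictions of the laws $\nu_U$. This Markov kernel does not depend on $\mu$. It resamples textures, so its output need not downsample to $Z$.

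**Theorem 4.4 (Training-free upsampling).** *Let $\mu$ be a mosaic with defect $\beta$, and let $W_2(\pi,P\mu)\le\varepsilon$. The law $\pi\mathcal K$ of the upsampled images satisfies*

$$
W_2^2(\mu,\pi\mathcal K)\le4\beta+\frac{4dR}b+\frac{C}{\log\big(2+1/(\varepsilon+L^{-1/2})\big)}.
$$

The last two terms become arbitrarily small if we first take $b$ large, and then $L$ large and $\varepsilon$ small. The energy of the unresolved frequencies does not enter the bound.

*Proof.* 1. We first show that the patch marginals of $\lambda,\nu\in\mathcal S$ satisfy

$$
W_1(\lambda_A,\nu_A)\le C/T+e^{CT}\delta(\lambda,\nu),\qquad T\ge1,\tag{4.2}
$$

for the $\ell^1$ cost. Let $u$ be 1-Lipschitz on $[-1,1]^A$ with $u(0)=0$. Extend it to a $C$-Lipschitz function supported in $[-2,2]^A$. Convolve it at scale $1/T$ with a Schwartz function of integral one whose Fourier transform is supported in the $\ell^1$ unit ball. The result is uniformly within $C/T$ of $u$. It has the form $\int_{|g|_1\le T}c(g)e^{i\langle g,\cdot\rangle}\,dg$ with $|c|\le C$. Theorem 3.4 and Kantorovich duality give (4.2).

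2\. Couple $Z\sim\pi$ with $(\Theta,X)$ so that $\mathbb E\|Z-PX\|^2\le\varepsilon^2$. Condition on $\Theta$, and let $U$ be a good tile. Then $X_U$ extends to a field $\tilde X$ with some law $\lambda_U\in\mathcal S$. By minimality,

$$
\tfrac12\delta(\lambda_U,\nu_U)\le|\Xi^U(Z)-\Xi^U(PX)|_*+|\Xi^U(X)-\Xi^U(\tilde X)|_*+|\Xi^U(\tilde X)-\Xi(\lambda_U)|_* .
$$

By (3.3), the first term has average at most $C\|Z-PX\|$ over the tiles. Since $X=\tilde X$ on $U$, (3.3) and property 5 bound the second term by

$$
CL^{-d}\sum_{x\in U}(1+\operatorname{dist}(x,U^c))^{-d-2}\le C/L .
$$

By (4.1), the third term has expectation at most $CL^{-d/2}$. Hence the tile average of $\mathbf 1_{\{U\text{ good}\}}\delta(\lambda_U,\nu_U)$ has expectation at most $C(\varepsilon+L^{-1/2})$.

3\. Divide each tile into cubes of side $b$. In each cube, keep the subcube of side $b-R$ at the same corner. The kept cubes are at mutual distance greater than $R$, so they are independent under both $\mu_\Theta$ and $\mathcal K(Z,\cdot)$. Couple them one at a time, using $W_1$-optimal couplings. Then complete both images according to their conditional laws.

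A fraction at most $dR/b$ of the pixels is not kept. Each such pixel, and each pixel of a bad tile, costs at most $4$. On the other pixels we use $|x-\tilde x|^2\le2|x-\tilde x|$ and (4.2). Averaging over $(\Theta,Z)$ and using convexity of $W_2^2$ gives

$$
W_2^2(\mu,\pi\mathcal K)\le4\beta+4dR/b+C/T+e^{CT}(\varepsilon+L^{-1/2}).
$$

Take $T$ to be a small multiple of $\log(2+1/(\varepsilon+L^{-1/2}))$. If this is less than one, the claim follows from $W_2^2\le4$. ∎

## 5. The Role of the Assumptions

### 5.1. Comparison of downsampling methods

Fourier downsampling performs better than average pooling in the experiments of [1]. In the present setting, the two methods already differ in what they identify.

**Proposition 5.1 (Strided convolutions lose information).** *Let $m$ be a power of two, and let $h\neq0$ be a real, finitely supported kernel on $\mathbb Z^d$. There are $R,w$ and, for all large $M$, two laws in $\mathcal S$ under which $(h*X)|_{mG}$ has the same distribution. Their marginals on $A$ are different and do not depend on $M$.*

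*Proof.* Identify kernels with Laurent polynomials in $z=(z_1,\dots,z_d)$. Let

$$
h_0(z)=\prod_{\zeta\ne(1,\dots,1)}h(\zeta_1z_1,\dots,\zeta_dz_d),
$$

where $\zeta$ runs over the $d$-tuples of $m$-th roots of unity. Then $h_0$ is real and nonzero. The product $hh_0$ is invariant under all these substitutions, so the kernel $h*h_0$ is supported on $m\mathbb Z^d$.

Let $\xi$ consist of independent fair signs, and put

$$
X^\pm=c\,h_0*\big(\xi\pm\xi(\cdot-e_1)\big),\qquad c=(2|h_0|_1)^{-1}.
$$

Both laws belong to $\mathcal S$ for a suitable $R$. Changing the sign of $\xi$ on the coset $mG-e_1$ exchanges $(h*X^+)|_{mG}$ and $(h*X^-)|_{mG}$, so these have the same law. The covariance kernels $c^2h_0(z)h_0(z^{-1})\big(2\pm(z_1+z_1^{-1})\big)$ are finitely supported and different. Hence the patch marginals differ for a suitable $w$. ∎

### 5.2. Nonstationary images

Without stationarity, a deterministic image in $\ker P$ can be added without being noticed. On patches, the mean is the only ambiguity.

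**Theorem 5.2.** *If $\mu,\nu\in\mathcal D$ and $P\mu=P\nu$, then $X-\mathbb EX$ has the same law under $\mu$ and $\nu$ on every translate of $A$.*

*Proof.* It suffices to treat $A$ itself. Fix $g$ with $|g|_1=1$. Lemma 3.2 does not use stationarity, and now $\psi_S=\tilde\psi_S$. As in step 1 of the proof of Theorem 3.4, we obtain $a_k=0$ for all $k\ge q$. Thus $\varphi=\tilde\varphi\,e^{p}$ for a polynomial $p$ with $p(0)=0$. This holds near the origin and hence on $\mathbb C$.

On the circle of radius $s$, Jensen's formula and (3.5) give

$$
\operatorname{mean}(\operatorname{Re}p)^+\le\operatorname{mean}\log^+|\varphi|+\operatorname{mean}\log^-|\tilde\varphi|\le2s .
$$

For a polynomial of degree $k\geq1$, the left side grows like $s^k$. Therefore $p(z)=a_1z$, where $a_1=\langle g,\mathbb E_\mu X-\mathbb E_\nu X\rangle$. The centered patches thus have the same Laplace transform. ∎

### 5.3. Infinite range and infinite resolution

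Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(r)/\log r\to\infty$. Let $\mathcal C(\omega)$ be the class of measurable stationary real fields on $\mathbb R^d$ such that $\mathbb Ee^{c|X(0)|}<\infty$ for some $c>0$, and

$$
\Big|\operatorname{Cov}\Big(\prod_{i\le j}X(x_i),\prod_{j<i\le k}X(x_i)\Big)\Big|\le C_ke^{-\omega(r)}\tag{5.1}
$$

whenever the two groups of points are at sup-distance at least $r$. In this subsection, constants may depend on the field and on $k$.

The *law* of $X$ is the joint law of $\int fX$ over all Schwartz functions $f$. Its *coarse law* uses only those $f$ whose Fourier transform is supported in a fixed ball $\{|\xi|\le s\}$, where $s>0$.

We need two classical facts [18, Sections VII.A and IV.D].

- *Levinson's theorem.* Let $\lambda$ be a finite complex measure on $\mathbb R$ with $\int_1^\infty r^{-2}\log\big(1/|\lambda|([r,\infty))\big)\,dr=\infty$. If $\hat\lambda$ vanishes on an interval, then $\lambda=0$.
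- *The Paley–Wiener construction.* If $\tilde\omega\ge0$ is nondecreasing and $\int_1^\infty\tilde\omega(r)r^{-2}\,dr<\infty$, there is a real function $h\neq0$ with bounded spectrum and $|h(t)|\le e^{-\tilde\omega(|t|)}$.

**Theorem 5.3 (Sharp decay condition).** *The coarse law determines the law within $\mathcal C(\omega)$ if and only if*

$$
\int_1^\infty\frac{\omega(r)}{r^2}\,dr=\infty .
$$

In particular, exponential decay at any rate suffices, while the decay $e^{-r^\theta}$ with $0<\theta<1$ does not.

*Proof.* 1. Suppose that the integral diverges. The coarse law determines the mean. For $k\ge2$, let $c_k(y)=\kappa(X(0),X(y_2),\dots,X(y_k))$. The points split into two groups at distance at least $|y|/k$. A cumulant is a polynomial in moments that vanishes when the moments factor across such a split. Hence (5.1) gives

$$
|c_k(y)|\le Ce^{-\omega(|y|/k)}.
$$

Choose $f_2,\dots,f_k$ with spectra in $\{|\xi|\le s/(2k)\}$. Choose $f_1$ with spectrum in $\{|\xi|\le s\}$ and $\hat f_1=1$ on $\{|\xi|\le s/2\}$. As in Lemma 3.3,

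$$
\kappa\Big(\int f_1X,\dots,\int f_kX\Big)=\int c_k(y)\prod_{i\ge2}f_i(y_i)\,dy .
$$

The coarse law therefore determines $\hat c_k$ near the origin.

Let $u$ be the difference of the functions $c_k$ of two fields with the same coarse law. For a unit vector $e$, let $\lambda$ be the image of $u(y)\,dy$ under $y\mapsto e\cdot y$. Since $e^{-\omega(|y|/k)/2}$ is integrable, we have $|\lambda|([r,\infty))\le Ce^{-\omega(cr)/2}$ for some $c>0$. Also, $\hat\lambda(t)=\hat u(te)$ vanishes near zero. Levinson's theorem gives $\lambda=0$ for every $e$, so $u=0$.

All cumulants of each $\int fX$ thus agree for the two fields. These variables have exponential moments by Jensen's inequality, so their laws agree. The Cramér–Wold theorem gives equality of the joint laws.

2\. Suppose that the integral converges. Choose $h$ for $\tilde\omega(r)=\omega(2r)$, and set $\psi(x)=\cos(\tau x_1)\prod_ih(x_i)$. For large $\tau$, the spectrum of $\psi$ avoids $\{|\xi|\le s\}$.

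Convolving white noise with $\psi$ gives a nonzero stationary Gaussian field. Its covariance at lag $x$ is at most $2\|\psi\|_{L^1}e^{-\omega(|x|)}$ in absolute value, so Wick's formula gives (5.1). Its coarse law is that of the zero field. ∎

## 6. Discussion and Future Work

Downsampling destroys details of individual images, but it need not destroy their distribution. Under stationarity and a finite range of dependence, Fourier-downsampled images determine the fine-level patch scores at the same statistical rate as the original images.

The results concern information and rates, and they have clear limits. Our constants are very large in $m$, $R$, $w$ and $1/\sigma$, and condition (2.1) is far from the image sizes used in [1]. The parametric rate holds for a fixed receptive field and a positive noise level. For whole noise-free images, Theorem 4.4 gives much slower convergence. Our estimators minimize over $\mathcal S$, and we do not claim that this can be done efficiently. We also do not show that reusing the weights of a neural operator on a finer grid produces the lift. The theory instead supports fitting a local fine-level generator through the downsampling operator.

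Three questions remain open: the optimal dependence on $m$ and $R$, an efficient algorithm for the lift, and quantitative versions of Theorem 5.3, particularly for Markov random fields.

## Appendix A. Complete Proofs

### A.1. Proof of Lemma 3.1

1\. *Parameters.* Let $q$ be the smallest power of two with $q\ge8m$. Let $\ell$ be the smallest power of two with $\ell\ge2w+8mq(R+d)$, and put $\Lambda=q\ell$. By (2.1), $\Lambda\le M$, so $\Lambda$ divides $M$. Moreover,

$$
\frac{2qR+d+1}{\Lambda}\le\frac1{4mq}.\tag{A.1}
$$

2\. *Interpolation in one dimension.* On $\mathbb Z/M\mathbb Z$, consider the normalized Fejér kernel

$$
F(x)=\Big(\frac{\Lambda\sin(\pi x/\Lambda)}{M\sin(\pi x/M)}\Big)^2,\qquad F(0)=1 .
$$

It has frequencies at most $1/\Lambda$ and vanishes at the nonzero multiples of $\Lambda$. It is bounded by $\min\{1,\Lambda^2/(4|x|^2)\}$.

For a set $Z$ of residues modulo $\Lambda$ and an integer $a$ with $|a|<\Lambda/2$ whose residue lies in $Z$, put

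$$
u_{Z,a}(x)=F(x-a)^{d+1}\prod_{b\in Z\setminus\{a\}}\frac{\sin^2(\pi(x-b)/\Lambda)}{\sin^2(\pi(a-b)/\Lambda)} .
$$

This function equals one at $a$. It vanishes at every other point of $\mathbb Z/M\mathbb Z$ whose residue lies in $Z$. It has frequencies at most $(\#Z+d)/\Lambda$, and $|u_{Z,a}(x)|\le C(1+|x|)^{-2d-2}$.

3\. *The blocks and the functions $f_{j,a}$.* For $i\in\mathbb Z/(M/\ell)\mathbb Z$, let

$$
I_i=\{x:|x-i\ell|\le\ell/2-R\}.
$$

These intervals are at mutual distance at least $2R$, and $I_0\supset\{-w,\dots,w\}$. The blocks are the products $B_i=I_{i_1}\times\dots\times I_{i_d}$.

For $1\le j\le q$, let $Z_j$ consist of the residues modulo $\Lambda$ of $I_0$, of $I_j$, and of all points outside the intervals. Then $\#Z_j\le2\ell+2qR$. Define

$$
f_{j,a}(x)=\prod_{c=1}^du_{Z_j,a_c}(x_c).
$$

By (A.1), its frequencies are at most $2/q+1/(4mq)<1/(2m)$, so it is visible. Property 1 follows from step 2.

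For $i\ne0$, choose a coordinate $c$ with $i_c\ne0$, and let $j(i)\equiv i_c\pmod q$. Every point of $I_{i_c}$ has its residue in $Z_{j(i)}$ and differs from $a_c$. The $c$-th factor therefore vanishes on $B_i$, which proves property 2.

4\. *The functions $v_b$ and $v_*$.* With $Z_*=\{-qR,\dots,qR\}$, put $v_b(x)=\prod_cu_{Z_*,b_c}(x_c)$. Step 2 and (A.1) give property 3.

Let $\chi$ be a smooth, real, even function that equals one on $\{|\theta|_\infty\le1/(4m)\}$ and has compact support in $\{|\theta|_\infty<1/(2m)\}$. Put

$$
v_*(x)=M^{-d}\sum_{k\in\mathbb Z^d}\chi(k/M)e^{2\pi ik\cdot x/M}.
$$

This gives property 4. By Poisson summation, $v_*$ is the $M$-periodization of a fixed Schwartz function, so it satisfies property 5. For the other functions, property 5 follows from step 2. ∎

### A.2. Proof of (4.1)

Let $|x|>3R$, and truncate every filter to radius $|x|/3$. By property 5, each response changes by at most $C(1+|x|)^{-d-2}$, and it remains bounded by $K$. The truncated responses at $0$ and at $x$ depend on sets at distance greater than $R$, so they are independent. Hence

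$$
\big|\operatorname{Cov}\big(V(X,0)^\alpha,V(X,x)^\alpha\big)\big|\le C|\alpha|K^{2|\alpha|}(1+|x|)^{-d-2}.
$$

After enlarging $C$, this also holds for $|x|\le3R$. Summing over $x$ and using stationarity gives

$$
\operatorname{Var}\,\Xi^U_\alpha(X)\le C|\alpha|K^{2|\alpha|}/\#U .
$$

Finally, we bound the squared supremum in $|\cdot|_*$ by a sum. The left side of (4.1) is then at most

$$
\frac{C}{N\,\#U}\sum_{\alpha\in\mathbb N_0^{\mathcal F}}|\alpha|\,4^{-|\alpha|}\le\frac{C}{N\,\#U},
$$

because $\#\mathcal F\le C$. ∎
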